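# A Short Proof of the Recovery Guarantee for Robust One-bit Compressive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yi and Jin (2014) showed that an $\ell_1$-regularized estimator recovers a unit vector in $\mathbb{R}^n$ to accuracy $\epsilon$ from noisy one-bit measurements. It needs $O(s\log n/\epsilon^2)$ measurements for an exactly $s$-sparse vector and $O(s\log n/\epsilon^4)$ for an approximately $s$-sparse one. We give a short, self-contained proof of their theorem. The estimator points toward the shortest vector of a cube, and with high probability this cube contains a positive multiple of the signal. The error can then be read off one coordinate at a time, and both rates follow from a single inequality. The required concentration comes from a one-line computation with the hyperbolic cosine. The proof loses nothing in the constants or in the probability of success.

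## 1. Introduction

One-bit compressive sensing asks for the direction of a sparse vector when only the signs of its linear measurements are recorded (Boufounos & Baraniuk, 2008). For signs corrupted by unknown random noise, Zhang et al. (2014) proposed the *passive algorithm*, which maximizes an $\ell_1$-penalized correlation over the unit ball. Their main result, Theorem 1 of that paper, bounds its error for exactly and approximately sparse signals.

We reprove that theorem in full, with the following simplifications.

- **One argument covers both kinds of sparsity.** We never compare the objective at the estimator with the objective at the signal, and we never split a vector along the support. In their place we use an evident fact: the point of an interval nearest to zero lies between zero and every other point of the interval. Sparsity enters only in the last sentence of the proof.
- **No theory of sub-gaussian norms is needed.** Since $\cosh$ is even, it does not see the noisy sign. This bounds the moment generating function directly.
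- **The closed form needs no separate treatment.** It comes from the same inequality that we use for the error bound.

The argument also replaces the unspecified constant in the regularization parameter by $c=2$, and improves the exactly sparse bound by a factor of $\sqrt2$.

## 2. Related Work

The noise model and the linear objective are due to Plan & Vershynin (2013). Zhang et al. (2014) moved the $\ell_1$ constraint into the objective. Theirs is the simplest earlier proof that we know of the resulting guarantee, and Table 1 compares it with ours.

*Table 1. What the two proofs use. Both also use the identity $\mathrm{E}[y_i\mathbf{u}_i]=\lambda\mathbf{x}_*$ and a union bound.*

| Step | Zhang et al. (2014) | This paper |
|---|---|---|
| Concentration | The $\psi_2$ norm and three results from Vershynin (2012): centering, the norm of a Gaussian, and a Hoeffding-type inequality | Line (10) and Markov's inequality |
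| Exactly sparse signals | Comparison of objective values, splitting along the support, an $\ell_1$–$\ell_2$ inequality, and cancellation of the error | Lines (8) and (9) |
| Approximately sparse signals | A second estimate from the comparison of objective values | The same two lines |
| Closed form | A separate proof in the supplementary material | Part of the argument |

Later analyses treat other estimators, based on the $k$-support norm (Chen & Banerjee, 2015), nonconvex penalties (Zhu & Gu, 2015), or projection onto a known set (Plan et al., 2017). Shen (2020) gives a particularly concise analysis of hard thresholding. It also concerns a different estimator, and it takes its probabilistic input from Zhang et al. and from Hoeffding's inequality.

Several ideas that we use are known.

- The closed form is Lemma 1 of Zhang et al. (2014). The cube appears in the dual problem of Huang et al. (2018). The identity $f(\mathbf{z})=\|\mathbf{z}\|_2^2$ in Section 4.2 appears in Huang & Yan (2018) for general homogeneous penalties. These authors use the facts to compute the estimator, whereas we use them to bound its error.
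- Inequality (8) is the classical analysis of soft thresholding under bounded noise (Donoho, 1995). The bound (5) has the form of the oracle inequalities of Donoho & Johnstone (1994).
- Estimating a multiple of the signal and then normalizing follows Plan et al. (2017, Remark 2.4). Normalization costs a factor of $2$ there. It costs $\sqrt2$ in (9), which is what we need to keep the original constant for approximately sparse signals.
- The first inequality in (10) is the usual symmetrization by Jensen's inequality. Plan & Vershynin (2013) also remove the signs by symmetrization.

Our contribution is to combine these ideas into a complete elementary proof.

## 3. The Recovery Guarantee

### 3.1. Preliminaries

Fix $\mathbf{x}_*\in\mathbb{R}^n$ with $\|\mathbf{x}_*\|_2=1$. We observe independent pairs $(\mathbf{u}_i,y_i)$, $i=1,\dots,m$, where $\mathbf{u}_i\sim\mathcal{N}(0,I_n)$, $y_i\in\{-1,1\}$, and

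$$\mathrm{E}[y_i\mid\mathbf{u}_i]=\theta(\mathbf{x}_*^\top\mathbf{u}_i). \tag{1}$$

The function $\theta:\mathbb{R}\to[-1,1]$ may be unknown. We require only that

$$\lambda:=\mathrm{E}_{g\sim\mathcal{N}(0,1)}[\theta(g)g]>0.$$

We write $\mathbf{v}=\frac1m\sum_{i=1}^m y_i\mathbf{u}_i$. A superscript $j$ denotes the $j$-th coordinate of a vector.

### 3.2. The Passive Algorithm

Given $\gamma>0$, the passive algorithm returns a solution $\hat{\mathbf{x}}$ of

$$\max_{\|\mathbf{x}\|_2\le1} f(\mathbf{x}),\qquad f(\mathbf{x}):=\mathbf{v}^\top\mathbf{x}-\gamma\|\mathbf{x}\|_1. \tag{2}$$

This is problem (6) of Zhang et al. (2014), written as a maximization.

Consider the cube $\mathcal{Q}=\prod_{j=1}^n[v^j-\gamma,\,v^j+\gamma]$, and let $\mathbf{z}$ be its shortest vector. Thus $z^j$ is the point of the $j$-th interval nearest to zero, which is the soft thresholding of $v^j$:

$$z^j=\operatorname{sign}(v^j)\max(|v^j|-\gamma,\,0). \tag{3}$$

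**Lemma 1.** *Every solution $\hat{\mathbf{x}}$ of (2) satisfies $\mathbf{q}^\top\hat{\mathbf{x}}\ge\|\mathbf{z}\|_2$ for all $\mathbf{q}\in\mathcal{Q}$. In particular, $\mathbf{z}=\|\mathbf{z}\|_2\,\hat{\mathbf{x}}$.*

The next statement contains Theorem 1 of Zhang et al. (2014).

**Theorem 1.** *Let $t>0$ and $c\ge2$, and set*

$$\gamma=2c\sqrt{\frac{t+\log n}{m}},\qquad \tau=\frac{3\gamma}{2\lambda}. \tag{4}$$

*With probability at least $1-2e^{-t}\ge1-e^{1-t}$, every solution $\hat{\mathbf{x}}$ of (2) satisfies*

$$\|\hat{\mathbf{x}}-\mathbf{x}_*\|_2^2\le2\sum_{j=1}^n\min\big(\tau,|x_*^j|\big)^2, \tag{5}$$

*and consequently both*

$$\|\hat{\mathbf{x}}-\mathbf{x}_*\|_2\le\frac{3\gamma}{\sqrt2\,\lambda}\sqrt{\|\mathbf{x}_*\|_0}
\qquad\text{and}\qquad
\|\hat{\mathbf{x}}-\mathbf{x}_*\|_2\le\sqrt{\frac{3\gamma}{\lambda}\|\mathbf{x}_*\|_1}. \tag{6}$$

**Remark.** For fixed $c$, $t$ and $\lambda$, the first bound in (6) is $O(\sqrt{s\log n/m})$ when $\|\mathbf{x}_*\|_0\le s$. It is the original bound divided by $\sqrt2$. The second is $O(\sqrt[4]{s\log n/m})$ when $\|\mathbf{x}_*\|_1\le\sqrt s$, and it coincides with the original. Other notions of sparsity need no new argument: for $0<p\le2$, the right side of (5) is at most $2\tau^{2-p}\sum_j|x_*^j|^p$.

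## 4. Analysis

We first derive the theorem and then prove the two lemmas.

### 4.1. Proof of Theorem 1

Randomness enters only through the following estimate, an explicit version of Lemma 3 of Zhang et al. (2014).

**Lemma 2.** *With $\gamma$ as in (4), with probability at least $1-2e^{-t}$,*

$$\|\mathbf{v}-\lambda\mathbf{x}_*\|_\infty\le\gamma/2. \tag{7}$$

Suppose that (7) holds, so that $\lambda\mathbf{x}_*\in\mathcal{Q}$. The $j$-th interval contains $\lambda x_*^j$, and $z^j$ is its point nearest to zero. Hence $z^j$ lies between $0$ and $\lambda x_*^j$. Also, $z^j$ and $\lambda x_*^j$ are within $\gamma$ and $\gamma/2$ of $v^j$, respectively. Therefore

$$|x_*^j-z^j/\lambda|\le\min\big(\tau,|x_*^j|\big). \tag{8}$$

Put $\rho=\mathbf{x}_*^\top\hat{\mathbf{x}}\le1$ and $r=\|\mathbf{z}/\lambda\|_2$. Lemma 1 gives $\mathbf{z}/\lambda=r\hat{\mathbf{x}}$, and with $\mathbf{q}=\lambda\mathbf{x}_*$ it gives $\rho\ge0$. Since $(r-\rho)^2\ge0$,

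$$\|\hat{\mathbf{x}}-\mathbf{x}_*\|_2^2\le2(1-\rho)\le2(1-\rho^2)\le2(1-2r\rho+r^2)=2\|\mathbf{x}_*-\mathbf{z}/\lambda\|_2^2. \tag{9}$$

Substituting (8) into (9) proves (5). The sum in (5) is at most $\tau^2\|\mathbf{x}_*\|_0$ and at most $\tau\|\mathbf{x}_*\|_1$, which gives (6). ∎

### 4.2. Proof of Lemma 1

By (3), $(v^j-z^j)z^j=\gamma|z^j|$ for each $j$, so $f(\mathbf{z})=\|\mathbf{z}\|_2^2$. Thus $f$ takes the value $\|\mathbf{z}\|_2$ at the feasible point $\mathbf{z}/\|\mathbf{z}\|_2$, or at $0$ if $\mathbf{z}=0$. Any $\mathbf{q}\in\mathcal{Q}$ has $\|\mathbf{q}-\mathbf{v}\|_\infty\le\gamma$, and so

$$\mathbf{q}^\top\hat{\mathbf{x}}\ \ge\ \mathbf{v}^\top\hat{\mathbf{x}}-\gamma\|\hat{\mathbf{x}}\|_1\ =\ f(\hat{\mathbf{x}})\ \ge\ \|\mathbf{z}\|_2.$$

Take $\mathbf{q}=\mathbf{z}$. Since $\|\hat{\mathbf{x}}\|_2\le1$, the equality case of the Cauchy–Schwarz inequality gives $\mathbf{z}=\|\mathbf{z}\|_2\,\hat{\mathbf{x}}$. ∎

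### 4.3. Proof of Lemma 2

Write $\mathbf{u}_i=g\mathbf{x}_*+\mathbf{w}$, where $g=\mathbf{x}_*^\top\mathbf{u}_i$ is standard normal and $\mathbf{w}$ is centered and independent of $g$. By (1),

$$\mathrm{E}[y_i\mathbf{u}_i]=\mathrm{E}[\theta(g)g]\,\mathbf{x}_*+\mathrm{E}[\theta(g)]\,\mathrm{E}[\mathbf{w}]=\lambda\mathbf{x}_*.$$

Fix $j$ and let $X=y_iu_i^j$, whose mean is $\mu=\lambda x_*^j$. Because $\cosh$ is even and $y_i=\pm1$, we have $\mathrm{E}\cosh(aX)=\mathrm{E}\cosh(au_i^j)=e^{a^2/2}$ for all real $a$. Jensen's inequality $e^{-a\mu}\le\mathrm{E}e^{-aX}$ and the AM–GM inequality now give

$$\mathrm{E}e^{a(X-\mu)}\ \le\ \mathrm{E}e^{aX}\cdot\mathrm{E}e^{-aX}\ \le\ \big(\mathrm{E}\cosh(aX)\big)^2\ =\ e^{a^2}. \tag{10}$$

The coordinate $v^j$ is the average of $m$ independent copies of $X$, so $\mathrm{E}e^{am(v^j-\mu)}\le e^{ma^2}$. Markov's inequality with $a=\pm\gamma/4$ yields

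$$\Pr\big(|v^j-\mu|>\gamma/2\big)\le2e^{m\gamma^2/16-m\gamma^2/8}=2e^{-c^2(t+\log n)/4}\le\frac{2e^{-t}}{n}.$$

Summing over the $n$ coordinates proves the lemma. ∎

## 5. Conclusion

The passive algorithm returns the direction of the shortest vector in a confidence cube for $\lambda\mathbf{x}_*$. Each coordinate of that vector errs by no more than $3\gamma/2$, and by no more than the size of the coordinate it estimates. The first bound gives the rate for exactly sparse signals, and the product of the two gives the rate for approximately sparse ones. We have not revisited the adaptive algorithm of Zhang et al. (2014). Its analysis invokes their Theorem 1 at each stage, so the constant $c=2$ can be used there as well.
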